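\documentclass[11pt,a4paper,leqno]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,enumerate,mathtools}
\usepackage[hidelinks]{hyperref}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\CC}{\mathcal{C}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\title{{\large \textbf{MIXED BINARY/TERNARY CODES AT THE PLOTKIN POINT\\ AND A GAP IN THE TRIPLE SEMIDEFINITE BOUND}}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent {\small \textbf{Abstract.} Let $N(n_2,n_3,d)$ be the largest size of a code with $n_2$ binary and $n_3$ ternary coordinates and minimum distance at least $d$, and let $N_3(n_2,n_3,d)$ be Litjens' semidefinite upper bound based on triples. We study the Plotkin point $d=\frac12n_2+\frac23n_3$, with $n_2,n_3\geq1$. There we prove that $N\leq\frac54n_2+3n_3$, and that $N\leq n_2+4n_3+2$ if $d$ is odd. An explicit feasible solution shows, on the other hand, that $N_3=(2+o(1))n_2$ when $2\log_2n_2\leq n_3=o(n_2)$. In this range the semidefinite bound can therefore be improved by a factor $\frac85-o(1)$, and by a factor $2-o(1)$ for odd $d$. Two infinite families of codes show that neither constant can be increased. We also prove that $N(4m-4,3,2m)=5m$ whenever $m\geq20$ is the order of a Hadamard matrix, and that $N(6,6,7)\leq21$.}\\

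\noindent \textbf{Key words:} mixed binary/ternary code, Plotkin bound, semidefinite programming, integrality gap, Hadamard matrix

\noindent \textbf{MSC 2020:} 94B65, 90C22, 05B20, 05E10

\section{Introduction}\label{section:introduction}

Fix positive integers $n_2,n_3$ and put $X\coloneqq\Z_2^{n_2}\times\Z_3^{n_3}$. An element $v=(u,t)$ of $X$ is a \textit{word}, with \textit{binary part} $u$ and \textit{ternary part} $t$. A subset of $X$ is a \textit{code}. We write $d_H$ for the Hamming distance and $w$ for the weight. The largest size of a code in which distinct words are at distance at least $d$ is $N(n_2,n_3,d)$.

Let $\CC_3$ be the set of codes with at most three words. Litjens \cite{litjens} introduced the upper bound
\begin{align}\label{align:program}
&N_3(n_2,n_3,d)\coloneqq\max_x\sum_{v\in X}x(\{v\}),\text{ over all }x:\CC_3\to\R_+\text{ such that}\\
&\text{(i) } x(\emptyset)=1,\nonumber\\
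&\text{(ii) } x(C)=0\text{ whenever two distinct words of $C$ are at distance less than }d,\nonumber\\
&\text{(iii) } M_\emptyset(x)\coloneqq(x(C\cup C'))_{|C|,|C'|\leq1}\text{ is positive semidefinite},\nonumber\\
&\text{(iv) } M_v(x)\coloneqq(x(\{v,v',v''\}))_{v',v''\in X}\text{ is positive semidefinite for all }v\in X.\nonumber
\end{align}
This program is the source of nearly all of the $135$ upper bounds in \cite{litjens}. We ask how much room it leaves. We call $(n_2,n_3,d)$ a \textit{Plotkin point} if $n_2,n_3,d$ are positive integers with
\[
d=\tfrac12n_2+\tfrac23n_3,
\]
so that $d$ is the average distance in $X$. In that case $n_2$ is even, $3$ divides $n_3$, and $d$ is even precisely if $4$ divides $n_2$. Our first two theorems concern the true size of codes.

\begin{theorem}\label{theorem:upper}
Let $(n_2,n_3,d)$ be a Plotkin point. Then
\begin{enumerate}[\upshape(i)]
\item $N(n_2,n_3,d)\leq\frac54n_2+3n_3$;
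\item $N(n_2,n_3,d)\leq n_2+4n_3+2$ if $d$ is odd;
\item $N(n_2,n_3,d)\leq\frac65(n_2+2n_3)$ if $d$ is odd and $n_2,n_3<d$. In particular, $N(6,6,7)\leq21$.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{theorem:codes}
Let $m\geq2$ be the order of a Hadamard matrix and let $l\in\{1,12,12^2,\dots\}$. Then
\begin{enumerate}[\upshape(i)]
\item $N(4l(m-1),\,3l,\,2lm)\geq5lm$;
\item $N(4l(m-1)+2,\,3l-3,\,2lm-1)\geq4lm$ if $l>1$;
\item $N(4m-4,\,3,\,2m)=5m$ if $m\geq20$.
\end{enumerate}
\end{theorem}

All parameters in Theorem \ref{theorem:codes} are Plotkin points. The third theorem gives the asymptotic value of the program (\ref{align:program}).

\begin{theorem}\label{theorem:sdp}
Along any sequence of Plotkin points with $n_2\to\infty$ and $2\log_2n_2\leq n_3=o(n_2)$,
\[
N_3(n_2,n_3,d)=(2+o(1))\,n_2 .
\]
\end{theorem}

\begin{corollary}\label{corollary:gap}
Along any sequence as in Theorem \ref{theorem:sdp} we have $\liminf N_3/N\geq\frac85$. If all $d$ are odd, then $\liminf N_3/N\geq2$. There is such a sequence with $d$ even and $N_3/N\to\frac85$, and one with $d$ odd and $N_3/N\to2$.
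\end{corollary}
\begin{proof}
The inequalities follow from Theorems \ref{theorem:upper} and \ref{theorem:sdp}. For the two sequences, take $l=12^j$ and $m=2^j$ with $j\to\infty$ in Theorem \ref{theorem:codes}(i) and (ii).
\end{proof}

The proofs run as follows. At a Plotkin point, a code is a set of vectors in $\R^{n_2+2n_3}$ with nonpositive inner products. Such a set splits into mutually orthogonal components, and its size exceeds its rank by the number of linearly dependent components. A dependent component carries a mass distribution that each binary coordinate halves and each ternary coordinate trisects. Two words suffice for this in a binary code, and three in a ternary code. In a mixed code, all but at most $2n_3$ of the dependent components need five words or more. This explains the constant $\frac54$. The extremal five-word configuration has both a binary and a ternary realization, and our codes are built from these (Section \ref{section:components}).

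The program (\ref{align:program}) misses this obstruction. In Section \ref{section:solution} we give a feasible solution that imitates a binary Hadamard code. In it, a word has at most one nearly opposite partner, and almost $2n_2$ words at distance exactly $d$. Positive semidefiniteness is verified block by block, without the use of a computer.

\subsection{Comparison with earlier bounds}

Shortening once and applying the Plotkin bound gives at most $4d$ words for binary codes of length $2d$, and at most $\frac92d$ words for ternary codes of length $\frac32d$. Both values are attained infinitely often, by results of Plotkin \cite{plotkin} and of Mackenzie and Seberry \cite{mackenzie}. The mixed version of the Plotkin bound is found in Brouwer, H\"am\"al\"ainen, \"Osterg\aa rd and Sloane \cite{bhos}. It yields $N\leq4d=2n_2+\frac83n_3$ at a Plotkin point. Rankin's bound \cite{rankin} for spherical codes yields $2n_2+4n_3$, and Balla \cite{balla} extended Rankin's bound asymptotically to small positive inner products.

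We know of no earlier explicit bound for Plotkin points with $n_3\to\infty$ and $n_3=o(n_2)$ whose leading term is below $2n_2$. Theorem \ref{theorem:sdp} shows that in its range (\ref{align:program}) cannot supply one. Work on mixed codes after \cite{litjens} includes integer programming for short lengths \cite{naszvadi} and bounds on the asymptotic rate \cite{yehezkeally}. Polak \cite[Chapter 5]{polak} sharpened shortening and the Plotkin bound by divisibility arguments, for a single nonbinary alphabet. A gap between a three-point bound and the true optimum was recently proved by Liao and Yu \cite{liao}, for a family of spherical two-distance problems.

Several of our tools are classical. Lemma \ref{lemma:perron} is the Perron--Frobenius argument used for affine root systems \cite[Chapter V, \S3.5]{bourbaki}, and our five-word configuration corresponds to the diagram $\widetilde D_4$. The parity step in Theorem \ref{theorem:upper}(ii) is in the style of Berlekamp's oddtown theorem \cite{berlekamp}. Kronecker sums of difference schemes are a standard device for orthogonal arrays \cite{hss}. The block diagonalization of the binary coordinates is that of Schrijver \cite{schrijver}.

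We do not determine $N_3$ outside the range of Theorem \ref{theorem:sdp}, and we make no claim about the levels of Litjens' hierarchy that use four or more words.

\section{Preliminaries on representation theory}\label{section:preliminaries}

The two lemmas of this section are needed only for Theorem \ref{theorem:sdp}. Norms and inner products of functions on a finite set refer to the uniform probability measure.

\subsection{Binary words of fixed weight}

Let $\Omega_i$ be the set of words of weight $i$ in $\Z_2^n$. We use the following standard facts (see \cite{sagan,schrijver}). As an $S_n$-module, $\R^{\Omega_i}$ is the direct sum of modules $V_k$ with $0\leq k\leq\min(i,n-i)$. These are absolutely irreducible and pairwise nonisomorphic, and $\dim V_k=\binom nk-\binom n{k-1}$. The copy of $V_k$ is generated by
\[
\psi_k(u)\coloneqq(u_1-u_2)(u_3-u_4)\cdots(u_{2k-1}-u_{2k}),
\]
where letters are read as the real numbers $0$ and $1$. There are $S_n$-equivariant isometric embeddings $\iota_{k,i}:V_k\to\R^{\Omega_i}$ that send one fixed unit vector of $V_k$ to $\psi_k/\|\psi_k\|$, for every $i$ with $k\leq i\leq n-k$.

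Let $(u,u')$ be uniformly distributed over the pairs in $\Omega_i\times\Omega_j$ at distance $e$. By Schur's lemma there are numbers $\omega_k=\omega_k(i,j,e)$ with
\begin{equation}\label{equation:schur}
\E\big[(\iota_{k,i}y)(u)\,(\iota_{k',j}y')(u')\big]=\begin{cases}\omega_k\langle y,y'\rangle&\text{if }k=k',\\0&\text{otherwise.}\end{cases}
\end{equation}
Clearly $\omega_0=1$ and $|\omega_k|\leq1$. We put $\omega_k\coloneqq0$ if there is no such pair, or if $V_k$ is absent from one of the two modules. Write $\bar\imath\coloneqq1-2i/n$, likewise $\bar\jmath$ and $\bar e$, and define
\[
\gamma=\gamma(i,j,e)\coloneqq\frac{\bar e-\bar\imath\,\bar\jmath}{\sqrt{(1-\bar\imath^{\,2})(1-\bar\jmath^{\,2})}} .
\]

\begin{lemma}\label{lemma:binary}
Fix $\varepsilon>0$. Suppose that $(u_a,u'_a)$ takes each of its four possible values for at least $\varepsilon n$ coordinates $a$. Then for large $n$, with implied constants depending only on $\varepsilon$,
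\begin{enumerate}[\upshape(i)]
\item $\omega_1=\gamma$;
\item $\omega_2=\gamma^2-\frac1n+O\big(\frac{\gamma^2+|\bar\jmath|}{n}+\frac1{n^2}\big)$;
\item $\omega_k^2=O\big(n^{1/2-\min(k,3)}\exp(n\gamma^2)\big)$ for all $k\geq2$.
\end{enumerate}
\end{lemma}

The computation is given in the appendix (Section \ref{section:appendix}).

\subsection{Ternary characters}\label{subsection:ternary}

Let $T\coloneqq\Z_3^r$ and $S\coloneqq\{1,2\}^r\subseteq T$. Inside an expectation, $t,t'$ are uniform on $T$, $s$ is uniform on $S$, and the three are independent. Given an integer $d$, define functions on $T$ by
\[
\zeta(t)\coloneqq\tfrac23r-w(t),\qquad\sigma(t)\coloneqq(-1)^{d-w(t)},\qquad\chi(t)\coloneqq1+\sigma(t)\in\{0,2\}.
\]
Let $\Pi_j$ be the orthogonal projection onto the span of the characters of $T$ of weight $j$.

\begin{lemma}\label{lemma:ternary}
Let $F:T\to\R$ and $g:S\to\R$.
\begin{enumerate}[\upshape(i)]
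\item $\E[F(t)F(t')\zeta(t-t')]=\frac13\|\Pi_1F\|^2$ and $\E[F(t)F(t+s)]=\sum_j(-\frac12)^j\|\Pi_jF\|^2$.
\item The following estimates hold:
\begin{align*}
|\E[F(t)F(t')\sigma(t-t')]|&\leq(\tfrac23)^r\|F\|^2,\\
|\E[F(t)F(t')(\sigma\zeta)(t-t')]|&\leq r(\tfrac23)^r\|F\|^2,\\
|\E[g(s)F(t)\sigma(t-s)]|&\leq(\tfrac23)^{r/2}\|g\|\|F\|.
\end{align*}
\item Let $0<\rho\leq1$. Suppose that $\kappa_j\leq\rho$ for all $j$, that $\kappa_j\leq2^{-j}$ for $j\geq2$, and that $F$ vanishes wherever $\chi$ does. Then as $r\to\infty$, uniformly in $F$,
\[
\sum_j\kappa_j\|\Pi_jF\|^2\leq(\tfrac12\rho+o(1))\|F\|^2.
\]
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\delta$ be the indicator function of $0\in\Z_3$. Then $\zeta$ is the sum of $\delta-\frac13$ over the coordinates, and $\delta-\frac13$ has Fourier coefficients $0,\frac13,\frac13$. A nontrivial character of $\Z_3$ has mean $-\frac12$ on $\{1,2\}$. This gives (i).

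Up to sign, $\sigma$ is the product of $2\delta-1$ over the coordinates, and $2\delta-1$ has Fourier coefficients $-\frac13,\frac23,\frac23$. The function $(2\delta-1)(\delta-\frac13)$ is bounded by $\frac23$ in absolute value, and so are its Fourier coefficients. Hence convolution with $\sigma$ has norm $(\frac23)^r$, and convolution with $\sigma\zeta$ has norm at most $r(\frac23)^r$. For the last estimate in (ii), extend $(\frac32)^rg$ by zero to $T$. The extension has norm $(\frac32)^{r/2}\|g\|$.

For (iii), fix $J\geq1$ and put $G\coloneqq\sum_{j\leq J}\Pi_jF$. At most $(2r+1)^J$ characters have weight at most $J$. At weights up to $2J$, the Fourier coefficients of $\sigma$ are at most $4^J3^{-r}$ in absolute value. Therefore $|\E[\sigma G^2]|\leq(8r+4)^J3^{-r}\|G\|^2$, and
\[
\|\tfrac12\chi G\|^2=\tfrac12\|G\|^2+\tfrac12\E[\sigma G^2]=(\tfrac12+o(1))\|G\|^2 .
\]
As $\|G\|^2=\langle F,G\rangle=\langle F,\frac12\chi G\rangle$, Cauchy--Schwarz gives $\|G\|^2\leq(\frac12+o(1))\|F\|^2$. So the sum in (iii) is at most $(\frac12\rho+2^{-J}+o(1))\|F\|^2$, and $J$ was arbitrary.
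\end{proof}

\section{Reduction to orthogonal components}\label{section:components}

In this section we prove Theorems \ref{theorem:upper} and \ref{theorem:codes}. Let $(n_2,n_3,d)$ be a Plotkin point. Represent a letter $a\in\Z_q$ by $e_a-\frac1q\mathbf 1\in\R^q$, and let $\phi(v)$ be the concatenation of the vectors representing the letters of $v$. These vectors lie in a space of dimension $n_2+2n_3$, and
\begin{equation}\label{equation:gram}
\langle\phi(v),\phi(v')\rangle=d-d_H(v,v').
\end{equation}
A vector in this space is \textit{purely ternary} if it vanishes on the binary coordinates.

Let $C$ be a code with minimum distance at least $d$. Join two words of $C$ if their distance exceeds $d$. The connected components of this graph are called the \textit{components} of $C$. By (\ref{equation:gram}), the images under $\phi$ of different components span orthogonal subspaces. A component is \textit{balanced} if its image is linearly dependent.

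\begin{lemma}\label{lemma:perron}
A balanced component $K$ spans a space of dimension $|K|-1$. There are positive masses $a_v$ $(v\in K)$ with sum $1$ such that $\sum_va_v\phi(v)=0$. Equivalently, in each $q$-ary coordinate every letter has total mass $1/q$.
\end{lemma}
\begin{proof}
Let $\sum_{v\in K}c_v\phi(v)=0$. Inner products between distinct words are nonpositive, so $\|\sum|c_v|\phi(v)\|\leq\|\sum c_v\phi(v)\|=0$. Suppose that $c_{v'}=0$. Taking the inner product of $\sum|c_v|\phi(v)$ with $\phi(v')$ shows that $c$ vanishes on all neighbours of $v'$, and hence on all of $K$. So a nonzero relation has no zero coefficient. It follows that the relations form a line, which is spanned by a positive vector.
\end{proof}

If $C$ spans a space of dimension $D$ and has $b$ balanced components, we conclude that
\begin{equation}\label{equation:count}
|C|=D+b,\qquad D\leq n_2+2n_3.
\end{equation}

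\subsection{Components of size at most five}

\begin{lemma}\label{lemma:small}
A balanced component $K$ with $|K|\leq5$ is of one of the following types.
\begin{enumerate}[\upshape(a)]
\item $|K|\in\{4,5\}$, two words of $K$ have complementary binary parts, and two words have the same ternary part. In particular $n_2\geq d$.
\item $|K|=5$ and two words of $K$ have the same binary part. In particular $n_3\geq d$.
\item $K=\{v_0,\dots,v_4\}$. In each binary coordinate exactly one of $v_1,\dots,v_4$ agrees with $v_0$, and each of them does so $n_2/4$ times. Each ternary coordinate splits $K$ into $\{v_0\}$ and two pairs, and each of the three pairings occurs $n_3/3$ times. In particular $d$ is even.
\end{enumerate}
For types {\upshape(a)} and {\upshape(b)}, the span of $K$ contains a nonzero purely ternary vector.
\end{lemma}
\begin{proof}
A ternary coordinate splits $K$ into three classes of mass $\frac13$. Its singleton classes are precisely the words of mass $\frac13$, which we call \textit{heavy}. Since $|K|\leq5$, there is a heavy word. Three heavy words would form all of $K$, and then no binary coordinate could halve the mass.

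Suppose that there are two heavy words. They differ in every binary coordinate, as $\frac23>\frac12$. There are at least two other words, and these lie in the same class for every ternary coordinate. So $K$ is of type (a). The sum of the vectors of the heavy words is purely ternary. It is nonzero, since no two vectors representing ternary letters are opposite.

Now suppose that $v_0$ is the only heavy word. Then each ternary coordinate splits $K$ into $\{v_0\}$ and two pairs. If two words have the same binary part, then $K$ is of type (b), and the difference of their vectors is nonzero and purely ternary. Assume that this does not happen. Number the other words $v_1,\dots,v_4$ so that their masses satisfy $a_1+a_2=a_3+a_4=\frac13$.

For a binary coordinate, let $I$ be the set of $i\geq1$ such that $v_i$ agrees with $v_0$ there. It has mass $\frac16$, so it contains at most one element of $\{1,2\}$ and at most one of $\{3,4\}$. If $|I|=2$, say $I=\{1,3\}$, then $a_1,a_3<\frac16<a_2,a_4$. This forces $I=\{1,3\}$ for every binary coordinate, contrary to our assumption. So every $I$ is a singleton. Since $v_1$ and $v_2$ have different binary parts, $\{1\}$ or $\{2\}$ occurs, and $a_1=a_2=\frac16$. Likewise $a_3=a_4=\frac16$.

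We now have $-2\phi(v_0)=\phi(v_1)+\dots+\phi(v_4)$. Comparing squared norms shows that the nonpositive inner products between $\phi(v_1),\dots,\phi(v_4)$ are all zero. Thus $v_1,\dots,v_4$ are pairwise at distance $d$. Let $c_i$ count the binary coordinates with $I=\{i\}$. If $\{i,j\},\{i',j'\}$ is a pairing that occurs in $z$ ternary coordinates, then
\[
c_i+c_j+n_3-z=d=c_{i'}+c_{j'}+n_3-z .
\]
Hence $c_i+c_j=n_2/2$ for all $i\neq j$. So $c_i=n_2/4$ and $z=n_3/3$, and $K$ is of type (c).
\end{proof}

Let $b'$ be the number of components of type (a) or (b). The purely ternary vectors form a space of dimension $2n_3$, so orthogonality gives
\begin{equation}\label{equation:few}
b'\leq2n_3.
\end{equation}

\begin{proof}[Proof of Theorem \ref{theorem:upper}]
Components of type (a) or (b) span at least three dimensions, and the other balanced components at least four. So $D\geq4b-b'$. By (\ref{equation:count}) and (\ref{equation:few}) we get $|C|\leq\frac54D+\frac14b'\leq\frac54n_2+3n_3$, which is (i). Under the hypotheses of (iii), none of the three types can occur. Then $D\geq5b$ and $|C|\leq\frac65D$.

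For (ii) it suffices to show that $b\leq2n_3+2$. Otherwise, choose $2n_3+3$ words from different components. Consider the following conditions on a subset $U$ of these words: $|U|$ is even, the weights of the binary parts have an even sum, and in each ternary coordinate the letters $1$ and $2$ both occur an even number of times. These are $2n_3+2$ homogeneous linear equations over $\Z_2$, so some nonempty $U$ satisfies them. The letter $0$ then also occurs an even number of times in each ternary coordinate. Consequently $\sum_{v'\in U}d_H(v,v')$ is even for every word $v$. For $v\in U$, however, this sum equals $(|U|-1)d$, which is odd.
\end{proof}

\subsection{Codes built from five words}

Consider the following binary words $p_i$ and ternary words $q_i$:
\[
\begin{array}{c|ccccc}
i&0&1&2&3&4\\\hline
p_i&0000&0111&1011&1101&1110\\
q_i&000&111&122&212&221
\end{array}
\]
For $i\neq j$ we have $d_H(p_i,p_j)=d_H(q_i,q_j)$. The common value is $3$ if $0\in\{i,j\}$, and $2$ otherwise.

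A square matrix over $\Z_q$ is a \textit{generalized Hadamard matrix} if the difference of any two distinct rows contains all elements of $\Z_q$ equally often. For $q=2$ this is a Hadamard matrix in additive notation. Adding constants to the rows makes the first column zero. The Kronecker sum of two such matrices is again one. Order $12$ exists over both $\Z_2$ and $\Z_3$ (see \cite[Chapters 6 and 7]{hss}), and hence so does every order $12^j$.

\begin{proof}[Proof of Theorem \ref{theorem:codes}]
Take generalized Hadamard matrices $H$ and $H'$ over $\Z_2$ of orders $l$ and $m$, and $H''$ over $\Z_3$ of order $l$, all with zero first column. For $0\leq i\leq4$, $1\leq a\leq l$ and $1\leq b\leq m$, form the binary word consisting of the $lm$ blocks
\[
p_i+(H_{a,a'}+H'_{b,b'})\cdot1111\qquad(1\leq a'\leq l,\ 1\leq b'\leq m).
\]
Two of these $5lm$ words with different $(a,b)$ are at distance $2lm$. Two with the same $(a,b)$ are at distance $lm\,d_H(p_i,p_j)\geq2lm$.

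Now replace each block with $b'=1$ by the ternary block $q_i+H''_{a,a'}\cdot111$. This changes no distance. Indeed, if two words have different $a$, the $l$ blocks concerned contribute $2l$, both before and after the replacement. If they have the same $a$, the contributions are $l\,d_H(p_i,p_j)$ and $l\,d_H(q_i,q_j)$. This proves (i).

For (ii), keep the $4lm$ words with $i\neq0$. Their ternary block with $a'=1$ equals $q_i$, so it uses only two letters. Delete one of its coordinates and regard the other two as binary. Distances drop by at most one.

The lower bound in (iii) is (i) with $l=1$. For the upper bound, let $C$ be a code with these parameters, and note that $m$ is even. If $C$ has no component of type (c), then $D\geq5b-2b'$. Here $D\leq4m+2$ and $b'\leq6$, so
\[
|C|\leq\tfrac15(6D+2b')\leq\tfrac15(24m+24)<5m+1 .
\]

Suppose instead that $K$ is a component of type (c). After applying an isometry, its words are $(u_i,q_i)$ for $0\leq i\leq4$. The words $u_1,\dots,u_4$ are at the even distance $2m-2$ from each other, and at the odd distance $3m-3$ from $u_0$. A word $(u,t)\in C\setminus K$ is at distance exactly $d$ from every word of $K$. Hence
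\[
d_H(t,q_1)\equiv\dots\equiv d_H(t,q_4)\not\equiv w(t)\pmod2 .
\]
If $w(t)\in\{1,2\}$, then both $2$ and $3$ occur among these four distances, which is impossible. If $w(t)=3$, then $t\in\{1,2\}^3$ is at even distance from $111$, so it is one of $q_1,\dots,q_4$. Thus every word of $C$ has its ternary part in $\{q_0,\dots,q_4\}$. The words with a given ternary part form a binary code of length $4m-4$ and minimum distance at least $2m$. By the Plotkin bound there are at most $2m/(2m-(2m-2))=m$ of them. So $|C|\leq5m$.
\end{proof}

\section{Computation of the semidefinite bound}\label{section:solution}

In this section we prove Theorem \ref{theorem:sdp}. The upper bound is the usual combination of shortening and the Plotkin bound, carried out inside the program.

\begin{proposition}\label{proposition:plotkin}
At every Plotkin point, $N_3(n_2,n_3,d)\leq4d$.
\end{proposition}
\begin{proof}
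Let $x$ be feasible. Let $X'$ be the set of words with a given first letter, and put $z\coloneqq\sum_{v\in X'}x(\{v\})$. On $X'$ the kernel $d-\frac12-d_H(v,v')$ is positive semidefinite, since it arises from (\ref{equation:gram}) by omitting the first coordinate. Conditions (ii) and (iii) of (\ref{align:program}) give
\[
0\leq\sum_{v,v'\in X'}x(\{v,v'\})\big(d-\tfrac12-d_H(v,v')\big)\leq dz-\tfrac12\sum_{v,v'\in X'}x(\{v,v'\})\leq dz-\tfrac12z^2 .
\]
So $z\leq2d$ for each of the two letters.
\end{proof}

For the lower bound, write $n\coloneqq n_2$ and $r\coloneqq n_3$, and use the notation of Section \ref{section:preliminaries}. Fix $\rho\in(0,1)$. Choose an even integer $h$ with $|h-\frac12(1+\rho)n|\leq1$, and put
\[
L\coloneqq2\rho^3n,\qquad\lambda\coloneqq1+\rho+L\,\E\chi=(2\rho^3+o(1))n .
\]
We construct a feasible solution with value $\lambda$ for all large $n$. Since $\rho$ is arbitrary and $4d=(2+o(1))n$, this proves the theorem. Error terms below may depend on $\rho$ and on the sequence of parameters, but on nothing else. The hypothesis $r\geq2\log_2n$ gives $r\to\infty$ and
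\begin{equation}\label{equation:log}
L(\tfrac23)^r=o(1).
\end{equation}

Let $j\in\{1,2,3\}$, and let $\Gamma$ be a graph on $\{1,\dots,j\}$ with $|\Gamma|\leq1$ edges. We define a measure $\pi_\Gamma$ on $X^j$ in two steps.
\begin{enumerate}[1.]
\item Choose $(t_1,\dots,t_j)\in T^j$ uniformly, subject to $t_a-t_b\in S$ if $ab$ is an edge. Multiply its probability by the product of $\chi(t_a-t_b)$ over all nonedges $ab$.
\item If this product is nonzero, choose $(u_1,\dots,u_j)$ uniformly among the tuples of binary words satisfying
\[
d_H(u_a,u_b)=\begin{cases}h&\text{if $ab$ is an edge,}\\ d-w(t_a-t_b)=\frac12n+\zeta(t_a-t_b)&\text{if $ab$ is a nonedge.}\end{cases}
\]
The resulting words are $v_a=(u_a,t_a)$.
\end{enumerate}

The second step is possible. The prescribed distances are even. Three even numbers $e_1,e_2,e_3$ are the distances in a binary triple as soon as the four numbers
\[
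\tfrac12(e_1+e_2-e_3),\quad\tfrac12(e_1-e_2+e_3),\quad\tfrac12(-e_1+e_2+e_3),\quad n-\tfrac12(e_1+e_2+e_3)
\]
are nonnegative. If one word of the triple is zero, these numbers count the four letter patterns of the other two. Since $|\zeta|\leq r=o(n)$, they are at least $\frac15(1-\rho)n$ here. This also verifies the hypothesis of Lemma \ref{lemma:binary} wherever we use it.

Define $x(\emptyset)\coloneqq1$ and, for distinct words $v_1,\dots,v_j$,
\begin{equation}\label{equation:x}
x(\{v_1,\dots,v_j\})\coloneqq\lambda\sum_\Gamma\rho^{|\Gamma|}L^{\,j-1-|\Gamma|}\,\pi_\Gamma(v_1,\dots,v_j).
\end{equation}
The right-hand side is nonnegative, symmetric in the words, and invariant under translations. In the support of $\pi_\Gamma$, all distances are $d$ or $h+r>d$. So conditions (i) and (ii) of (\ref{align:program}) hold. As $x(\{v\})=\lambda/|X|$, the objective value is $\lambda$. It remains to check (iv) and (iii).

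Define symmetric $X\times X$ matrices $W$ and $Y$ as $|X|\pi_\Gamma$, where $\Gamma$ is the graph on two vertices with no edge and with one edge, respectively. Their row sums are $\E\chi=1\pm3^{-r}$ and $1$, and
\begin{equation}\label{equation:pairs}
(x(\{v,v'\}))_{v,v'\in X}=\frac\lambda{|X|}(I+LW+\rho Y).
\end{equation}

\subsection{A code of size one}

We prove condition (iv) with some room to spare. Put $c\coloneqq\frac14\rho(1-\rho)$.

\begin{proposition}\label{proposition:one}
For large $n$, all $v\in X$ and all $f\in\R^X$,
\[
\frac{|X|}\lambda f^TM_v(x)f\geq2cL\sum_{v'\in X}W_{v,v'}f(v')^2 .
\]
\end{proposition}
\begin{proof}
We may take $v=0$. Apart from $f(0)$, the quadratic form involves only the functions $f(\cdot,s)$ on $\Omega_h$ for $s\in S$, and the functions $f(\cdot,t)$ on $\Omega_{d-w(t)}$ for $\chi(t)=2$. Fix an orthonormal basis of each $V_k$. For a basis vector $y\in V_k$, define
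\[
g(s)\coloneqq\langle f(\cdot,s),\iota_{k,h}y\rangle,\qquad F(t)\coloneqq\chi(t)\,\langle f(\cdot,t),\iota_{k,d-w(t)}y\rangle,
\]
with value $0$ where $V_k$ does not occur. Since $\chi^2=2\chi$, Parseval's identity gives
\begin{equation}\label{equation:parseval}
\sum_{v'}W_{0,v'}f(v')^2=\sum_{k,y}\tfrac12\|F\|^2 .
\end{equation}

\textit{The blocks.} A triple containing $0$ has no edge, an edge at $0$, or an edge between the other two words. By (\ref{equation:schur}), these three cases lead respectively to
\begin{align*}
\alpha_k&\coloneqq\E\big[F(t)F(t')\chi(t-t')\,\omega_k\big(d-w(t),\,d-w(t'),\,d-w(t-t')\big)\big],\\
\beta_k&\coloneqq\E\big[g(s)F(t)\chi(t-s)\,\omega_k\big(h,\,d-w(t),\,d-w(t-s)\big)\big],\\
\tau_k&\coloneqq\E\big[F(t)F(t+s)\,\omega_k\big(d-w(t),\,d-w(t+s),\,h\big)\big].
\end{align*}
Let $\mu\coloneqq\rho\,\E g+L\,\E F$, taken for $k=0$ with $\iota_{0,i}y=1$. After multiplication by $|X|/\lambda$, the row and column of $M_0(x)$ indexed by $0$ contribute $f(0)^2+2f(0)\mu$. The remaining diagonal contributes $\sum_{k,y}(\rho\|g\|^2+\frac12L\|F\|^2)$. Therefore
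\[
\frac{|X|}\lambda f^TM_0(x)f=(f(0)+\mu)^2+\sum_{k,y}R_k(g,F),
\]
where
\[
R_k(g,F)\coloneqq\rho\|g\|^2+\tfrac12L\|F\|^2+L^2\alpha_k+2\rho L\beta_k+\rho L\tau_k-\delta_{k,0}\,\mu^2 .
\]
We will show that, uniformly in $k$, $g$ and $F$,
\begin{equation}\label{equation:block}
R_k(g,F)\geq\big(\rho(1-\rho)-o(1)\big)\|g\|^2+\big(\tfrac12(1-\rho)-o(1)\big)L\|F\|^2 .
\end{equation}
For large $n$ the right-hand side is at least $cL\|F\|^2$, so the proposition then follows from (\ref{equation:parseval}).

\textit{The size of $\gamma$.} For the arguments of $\omega_k$ in $\tau_k$ we have $\gamma=-\rho+o(1)$ uniformly. For those in $\alpha_k$,
\begin{equation}\label{equation:gamma}
\gamma=-\frac{2\zeta(t-t')/n+4\zeta(t)\zeta(t')/n^2}{\nu(t)\nu(t')},\qquad\nu(t)\coloneqq\sqrt{1-4\zeta(t)^2/n^2}=1+o(1).
\end{equation}
For those in $\beta_k$, we have $|\gamma|=O\big((|\zeta(t)|+|\zeta(t-s)|)/n\big)$. Each of $t,t',t-t',t-s$ is uniform on $T$, and Hoeffding's inequality gives $\Pr[|\zeta(t)|\geq z]\leq2\exp(-2z^2/r)$. So in both $\alpha_k$ and $\beta_k$ we have $\Pr[|\gamma|\geq z]\leq6\exp(-c'n^2z^2/r)$ for a constant $c'>0$. Since $r=o(n)$, it follows that
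\[
\E\gamma^2=o(n^{-1}),\qquad\E\gamma^4=o(n^{-2}),\qquad\E\exp(n\gamma^2)=O(1).
\]
By Lemma \ref{lemma:binary}, in both cases
\begin{equation}\label{equation:moments}
\E\omega_k^2=o(n^{-1})\quad(k\geq1),\qquad\E\omega_k^2=O(n^{-5/2})\quad(k\geq3).
\end{equation}

\textit{Two general estimates.} For $k\geq1$, Cauchy--Schwarz and (\ref{equation:moments}) give
\begin{equation}\label{equation:beta}
L|\beta_k|\leq2L\|g\|\|F\|(\E\omega_k^2)^{1/2}=o(\|g\|^2+L\|F\|^2).
\end{equation}
For every $k$, Lemma \ref{lemma:ternary}(i) and (iii), applied to $|F|$, give
\begin{equation}\label{equation:tau}
\rho|\tau_k|\leq\rho\,\E|F(t)F(t+s)|\leq(\tfrac12\rho+o(1))\|F\|^2 .
\end{equation}

\textit{The case $k=0$.} Here $\omega_0=1$ in all terms that contribute. Write $\chi=1+\sigma$. By Lemma \ref{lemma:ternary}(ii) and (\ref{equation:log}),
\[
L^2\alpha_0+2\rho L\beta_0-\mu^2=-\rho^2(\E g)^2+o(\|g\|^2+L\|F\|^2).
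\]
Together with $(\E g)^2\leq\|g\|^2$ and (\ref{equation:tau}), this gives (\ref{equation:block}).

For $k\geq1$ it suffices, in view of (\ref{equation:beta}), to prove that
\begin{equation}\label{equation:goal}
-L\alpha_k-\rho\tau_k\leq(\tfrac12\rho+o(1))\|F\|^2 .
\end{equation}

\textit{The case $k=1$.} Put $\widetilde F\coloneqq F/\nu$, so that $\|\widetilde F-F\|=o(\|F\|)$. By Lemma \ref{lemma:binary}(i) and (\ref{equation:gamma}),
\[
-L\alpha_1=4\rho^3\,\E\big[\widetilde F(t)\widetilde F(t')(\chi\zeta)(t-t')\big]+\frac{8\rho^3}n\,\E\big[(\zeta\widetilde F)(t)\,(\zeta\widetilde F)(t')\,\chi(t-t')\big].
\]
As $\E\zeta^2=\frac29r$, the second term is $O(r/n)\|F\|^2$. By Lemma \ref{lemma:ternary}(i) and (ii), the first is $\frac43\rho^3\|\Pi_1F\|^2+o(\|F\|^2)$. In $\tau_1$ we have $\omega_1=-\rho+o(1)$. Hence the left-hand side of (\ref{equation:goal}) equals $\sum_j\kappa_j\|\Pi_jF\|^2+o(\|F\|^2)$, with
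\[
\kappa_1=\tfrac43\rho^3-\tfrac12\rho^2\leq\tfrac56\rho^2,\qquad\kappa_j=\rho^2(-\tfrac12)^j\quad(j\neq1).
\]
Lemma \ref{lemma:ternary}(iii) now gives (\ref{equation:goal}).

\textit{The case $k=2$.} By Lemma \ref{lemma:binary}(ii), in the terms contributing to $\alpha_2$ we have $\omega_2=-\frac1n+O(\gamma^2)+o(\frac1n)$. The error has mean square $o(n^{-2})$. Cauchy--Schwarz and Lemma \ref{lemma:ternary}(ii) therefore give
\[
-L\alpha_2=2\rho^3\|\Pi_0F\|^2+o(\|F\|^2).
\]
In $\tau_2$ we have $\omega_2=\rho^2+o(1)$. So the left-hand side of (\ref{equation:goal}) has the same form as before, now with
\[
\kappa_0=2\rho^3-\rho^3=\rho^3,\qquad\kappa_j=-\rho^3(-\tfrac12)^j\quad(j\geq1).
\]
Again Lemma \ref{lemma:ternary}(iii) gives (\ref{equation:goal}).

\textit{The case $k\geq3$.} By Cauchy--Schwarz and (\ref{equation:moments}), $L|\alpha_k|=O(n^{-1/4})\|F\|^2$. So (\ref{equation:goal}) follows from (\ref{equation:tau}).
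\end{proof}

\subsection{The empty code}

Condition (iii) is obtained by summing Proposition \ref{proposition:one} over $v$. This shows that
\[
Z\coloneqq\frac{|X|}\lambda\sum_{v\in X}M_v(x)\succeq2cL(\E\chi)I .
\]
We compare $Z$ with the matrix in (\ref{equation:pairs}). For $z\in T$, put
\[
\theta(z)\coloneqq\E[\chi(t)\chi(t+z)]=1+2\,\E\sigma+(-\tfrac13)^{w(z)},\qquad\theta'(z)\coloneqq\E[\chi(z+s)].
\]
We have $\theta'(z)=1$ unless $z=0$. So both functions are $1+O(3^{-w(z)})$.

The diagonal entries of $Z$ are $\lambda$. Let $v'\neq v''$, and let $z$ be the difference of their ternary parts. Separating the terms with $v\in\{v',v''\}$ and summing (\ref{equation:x}) over the other $v$ gives
\[
Z_{v',v''}=\big(2+L\theta(z)+2\rho\theta'(z)\big)LW_{v',v''}+\big(2+L\theta(z)\big)\rho Y_{v',v''}.
\]
Replace $\theta$ and $\theta'$ by $1$. Since $\E\,3^{-w(t)}=(\frac59)^r$, this changes $Z$ by a symmetric matrix whose absolute row sums are $O(L^2(\frac59)^r)$. By (\ref{equation:log}) that is $o(L)$. Also $\lambda=(1+o(1))L$, and $Y$ has operator norm $1$. Consequently $Z/(L+2+2\rho)$ differs from $I+LW+\rho Y$ by $o(1)$ in operator norm, and
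\[
I+LW+\rho Y\succeq(2c-o(1))I\succeq0
\]
for large $n$.

The Schur complement of the entry $x(\emptyset)=1$ in $M_\emptyset(x)$ is
\[
\frac\lambda{|X|}\Big(I+LW+\rho Y-\frac\lambda{|X|}\mathbf 1\mathbf 1^T\Big).
\]
The all-one vector $\mathbf 1$ is an eigenvector of $I+LW+\rho Y$ with eigenvalue $\lambda$. The subtracted term replaces this eigenvalue by $0$ and leaves the others unchanged. So $M_\emptyset(x)$ is positive semidefinite, and Theorem \ref{theorem:sdp} is proved.\qed

\section{Table}\label{section:table}

Table \ref{table:bounds} sets the bounds on $N$ beside the value of the program (\ref{align:program}). In the first row, the lower bound $18$ and the semidefinite bound $23$ (rounded down) are quoted from \cite{litjens}. In the second row, $m\geq20$ is the order of a Hadamard matrix, and for $N_3$ we have only Proposition \ref{proposition:plotkin}. In the last two rows, $l=12^j$ and $m=2^j$ with $j\to\infty$.

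\begin{table}[h]
\centering\small
\caption{Bounds on $N(n_2,n_3,d)$ at Plotkin points}\label{table:bounds}
\smallskip
\begin{tabular}{cccccc}
\hline
\rule{0pt}{3ex}$n_2$&$n_3$&$d$&Lower bound&\textbf{New upper bound}&$N_3(n_2,n_3,d)$\\\hline
\rule{0pt}{3ex}$6$&$6$&$7$&$18$&$21$&$23$\\
$4m-4$&$3$&$2m$&$5m$&$5m$&$\leq8m$\\
$4l(m-1)$&$3l$&$2lm$&$5lm$&$5lm+4l$&$(8+o(1))lm$\\
$4l(m-1)+2$&$3l-3$&$2lm-1$&$4lm$&$4lm+8l-8$&$(8+o(1))lm$\\\hline
\end{tabular}
\end{table}

\section{Appendix}\label{section:appendix}

Here we prove Lemma \ref{lemma:binary}. Fix one pair $(u,u')$ with weights $i,j$ and distance $e$, and put
\[
\xi_a\coloneqq\frac{(-1)^{u_a}-\bar\imath}{\sqrt{1-\bar\imath^{\,2}}},\qquad\eta_a\coloneqq\frac{(-1)^{u'_a}-\bar\jmath}{\sqrt{1-\bar\jmath^{\,2}}},\qquad G_{ab}\coloneqq(\xi_a-\xi_b)(\eta_a-\eta_b).
\]
These numbers are $O(1)$. Both $\xi$ and $\eta$ have mean $0$ and mean square $1$, and $\sum_a\xi_a\eta_a=n\gamma$. Let $\Sigma_k(\xi,\eta)$ be the sum of $G_{a_1a_2}\cdots G_{a_{2k-1}a_{2k}}$ over all sequences of $2k$ distinct indices. Applying (\ref{equation:schur}) to the functions $\psi_k/\|\psi_k\|$ gives
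\[
\omega_k=\frac{\Sigma_k(\xi,\eta)}{\sqrt{\Sigma_k(\xi,\xi)\Sigma_k(\eta,\eta)}} .
\]
We have $G_{aa}=0$ and $\sum_bG_{ab}=n(\xi_a\eta_a+\gamma)$. So $\Sigma_1(\xi,\eta)=2n^2\gamma$, which proves (i).

By inclusion--exclusion,
\begin{align*}
\Sigma_2(\xi,\eta)&=\Big(\sum_{a,b}G_{ab}\Big)^2-4\sum_a\Big(\sum_bG_{ab}\Big)^2+2\sum_{a,b}G_{ab}^2\\
&=4n^4\gamma^2-4n^2\sum_a\xi_a^2\eta_a^2-12n^3\gamma^2+O(n^2).
\end{align*}
Since $\eta_a^2=1+O(|\bar\jmath|)$, we have $\sum_a\xi_a^2\eta_a^2=n(1+O(|\bar\jmath|))$. The displayed formula also shows that $\Sigma_2(\xi,\xi)$ and $\Sigma_2(\eta,\eta)$ are $4n^4+O(n^3)$. This proves (ii).

For (iii), let $p$ be the probability that independent uniform elements of $\Omega_i$ and $\Omega_j$ are at distance $e$. The function on $\Omega_i\times\Omega_j$ that equals $1/p$ on such pairs and $0$ elsewhere has squared norm $1/p$. By (\ref{equation:schur}) and Parseval's identity,
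\[
\sum_k(\dim V_k)\,\omega_k^2=1/p .
\]
For $a,b\in\Z_2$, let $nP_{ab}$ be the number of coordinates in which $(u,u')$ shows the pattern $(a,b)$. Let $P_a$ and $P'_b$ be the two marginals. As $P_{ab}\geq\varepsilon$, Stirling's formula gives
\[
p=\frac{i!\,(n-i)!\,j!\,(n-j)!}{n!\,\prod_{a,b}(nP_{ab})!}=\Theta(n^{-1/2})\exp\Big(-n\sum_{a,b}P_{ab}\ln\frac{P_{ab}}{P_aP'_b}\Big).
\]
Since $\ln z\leq z-1$, the sum in the exponent is at most $\sum_{a,b}P_{ab}^2/(P_aP'_b)-1=\gamma^2$. Hence $1/p=O(n^{1/2}\exp(n\gamma^2))$.

Finally, $\dim V_k=\binom nk\frac{n-2k+1}{n-k+1}$. This is at least $\frac12\binom nk$ for $k\leq n/3$, and it is exponentially large for $n/3<k\leq n/2$. So $\dim V_k$ is at least a constant times $n^{\min(k,3)}$, and (iii) follows.\qed

\end{document}
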